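\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{A short proof of the monotonicity of the $\ell_1$ penalized least-squares path under diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\ell_1$ penalized least squares, a smaller hyperparameter does not always give a solution with at least as many nonzero entries. Duan, Soussen, Brie, Idier and Wang proved that it does when the inverse of the Gram matrix is diagonally dominant. Their proof follows the piecewise linear solution path and relies on the preservation of diagonal dominance by Schur complements. We prove the full theorem, including the monotonicity of each entry, in a few lines from the optimality condition alone. The problem is solved a second time, with the fitted signal as the observation. One inequality shows that this shrinks every entry, and adding the two optimality conditions shows that the result lies on the original path. We compare this argument with the earlier ones, and apply it to total variation denoising with no rank assumption.
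\end{abstract}

\section{Introduction}
The norm $\|u\|_1=\sum_i|u_i|$ is the standard penalty in sparse approximation. Given an observation $y\in\R^m$, a dictionary $A\in\R^{m\times n}$ and a hyperparameter $\lambda\geqslant0$, one computes
\begin{equation}\label{lasso}
u^*(\lambda)=\argmin_{u}\Big\{E(u,\lambda)=\frac12\|y-Au\|^2+\lambda\|u\|_1\Big\},
\end{equation}
the penalized form of the LASSO \cite{Tib96}. The map $\lambda\mapsto u^*(\lambda)$ is the \textbf{solution path}, and $\I(u)=\{i: u_i\neq0\}$ is the \textbf{active set} of $u$. Homotopy \cite{Osborne} and the LASSO version of LARS \cite{Efron} trace the path from large $\lambda$ to small $\lambda$. Both become simpler when no index ever leaves the active set.

In earlier work, Efron \emph{et al.} \cite{Efron} guaranteed this by their positive cone condition, and Donoho and Tsaig \cite{Donoho} by a bound involving coherence and sparsity. Duan \emph{et al.} \cite[Theorem 1]{Duan} showed that it is enough for $(A^TA)^{-1}$ to be diagonally dominant. Closely related results under the same kind of hypothesis were obtained by Tibshirani and Taylor \cite{TT} through the dual problem, and by Burger \emph{et al.} \cite{Burger} through a gradient flow.

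This paper gives a shorter proof of Duan \emph{et al.}'s theorem. It compares two arbitrary values of the hyperparameter directly, so it needs no information about the path between them. The device of adding the optimality conditions of two successive problems is taken from Yu \cite{Yu}; see also Friedman \emph{et al.} \cite{Friedman}. Our contribution is the observation that a single inequality, (\ref{key}) below, both justifies this addition and gives the monotonicity.

Sec.~\ref{sec2} contains the proof. Sec.~\ref{sec3} relates it to earlier proofs and conditions. Sec.~\ref{sec4} treats total variation denoising, and Sec.~\ref{sec5} concludes.

\section{Sufficient condition}\label{sec2}
\begin{definition}
A square matrix $H=(h_{ij})$ is \textbf{diagonally dominant (DD)} if $h_{ii}\geqslant\sum_{j\neq i}|h_{ij}|$ for every $i$. Equality is allowed in every row.
\end{definition}

\begin{definition}[Notation]
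The subdifferential of the $\ell_1$ norm at $u$ is the convex set
\[
S(u)=\{s:\ |s_i|\leqslant1\text{ for all }i,\quad s_i=\sign u_i\text{ whenever }u_i\neq0\}.
\]
The $i$-th standard basis vector is denoted by $e_i$.
\end{definition}

The only tool is the textbook optimality condition, which is also the starting point of \cite{Duan}. It holds with or without diagonal dominance, and is verified in the Appendix for completeness.

\begin{lemma}[Optimality condition]\label{kkt}
Let $A$ have rank $n$ and let $\lambda\geqslant0$. Problem (\ref{lasso}) has exactly one optimizer, and $u$ is that optimizer if and only if $A^T(y-Au)\in\lambda S(u)$.
\end{lemma}

\begin{theorem}[Duan \emph{et al.} \cite{Duan}]\label{main}
Let $A\in\R^{m\times n}$ have rank $n$, and suppose that $H=(A^TA)^{-1}$ is DD. For every $y$ and all $0\leqslant\lambda<\mu$, each entry $u_i^*(\mu)$ lies in the closed interval between $0$ and $u_i^*(\lambda)$. In particular $\I(u^*(\mu))\subseteq\I(u^*(\lambda))$, so $\Card[\I(u^*(\lambda))]$ is nondecreasing as $\lambda$ decreases.
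\end{theorem}

\begin{proof}
Put $u=u^*(\lambda)$ and $\delta=\mu-\lambda$. Let $v$ be the optimizer of (\ref{lasso}) with observation $Au$ and hyperparameter $\delta$. By Lemma~\ref{kkt}, there are $s\in S(u)$ and $t\in S(v)$ with
\begin{equation}\label{two}
A^T(y-Au)=\lambda s,\qquad A^T(Au-Av)=\delta t.
\end{equation}
The second equation says that $u=v+\delta Ht$. If $v_i\neq0$, then $t_i=\sign v_i$, and since every $|t_j|\leqslant1$,
\begin{equation}\label{key}
t_iu_i=|v_i|+\delta\Big(h_{ii}+\sum_{j\neq i}h_{ij}t_it_j\Big)\stackrel{\mathrm{DD}}{\geqslant}|v_i|.
\end{equation}
Thus each $v_i$ lies between $0$ and $u_i$. In particular $s_i=\sign u_i=\sign v_i$ whenever $v_i\neq0$, so $s$, like $t$, belongs to the convex set $S(v)$. Adding the equations (\ref{two}) gives
\[
A^T(y-Av)=\lambda s+\delta t\in\mu S(v).
\]
Hence $v=u^*(\mu)$ by Lemma~\ref{kkt}.
\end{proof}

\begin{remark}
Write $u^*(\lambda;y)$ to show the dependence on the observation. The proof also gives the composition rule
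\begin{equation}\label{semi}
u^*(\lambda+\delta;\,y)=u^*\big(\delta;\,Au^*(\lambda;y)\big).
\end{equation}
When $A$ is the identity, this says that soft thresholding by $\lambda$ and then by $\delta$ is soft thresholding by $\lambda+\delta$.
\end{remark}

\section{Connection with other proofs and conditions}\label{sec3}
Nothing in this section is needed for Theorem~\ref{main}.

\subsection{Connection with Duan et al.'s proof}
The proof in \cite{Duan} differentiates the path on a piece with active set $\I$. The active entries have derivative $-(A_\I^TA_\I)^{-1}s_\I$, where $A_\I$ consists of the active columns. Besides the optimality condition and a row estimate like (\ref{key}), that proof needs three facts:
\begin{enumerate}
\item the path is piecewise linear;
\item the path is continuous, so the pieces can be joined;
\item every matrix $(A_\I^TA_\I)^{-1}$ is DD.
\end{enumerate}
The first two are quoted from \cite{Efron,Osborne}. The third is a theorem on Schur complements \cite{Carlson}, proved again in \cite{Duan} by block inversion and induction.

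The proof in Sec.~\ref{sec2} uses none of the three. It keeps the inactive entries of $t$ in the equation instead of eliminating them. They are unknown, but they are bounded by $1$, and this is all that the row estimate requires. The estimate is therefore applied to $H$ itself.

\subsection{Connection with Tibshirani and Taylor's boundary lemma}
Let $p(\lambda)=A^T(y-Au^*(\lambda))$ be the dual solution. In the present notation, the boundary lemma of \cite{TT} states that $p_i(\mu)=\pm\mu$ implies $p_i(\lambda)=\pm\lambda$ for $\lambda<\mu$. Its proof is deferred to a supplement, which bounds the change in the dual solution by an induction along coordinate descent iterates and a passage to the limit.\footnote{This description of the supplement is from memory.} The lemma concerns the set $\{i:|p_i(\lambda)|=\lambda\}$, which can be larger than the active set, so a further step is needed to reach Theorem~\ref{main}.

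In our argument the boundary lemma is a by-product. Since $v=u^*(\mu)$, (\ref{two}) gives $p(\mu)-p(\lambda)=\delta t$. If $p_i(\mu)=\mu$, then $\lambda\geqslant p_i(\lambda)\geqslant\mu-\delta=\lambda$. The negative case is symmetric.

\subsection{Connection with gradient flows and proximal maps}
The rule (\ref{semi}) is not new. Burger \emph{et al.} \cite{Burger} showed that denoising with the penalty $\|Kx\|_1$ coincides with the gradient flow of that penalty when $KK^T$ is DD. This extends a result of Steidl \emph{et al.} \cite{Steidl} on one-dimensional total variation. Taking $K=H^{1/2}$ and $u=Kx$, one obtains (\ref{semi}) from the semigroup property of the flow. That route uses the existence and piecewise linear structure of the flow, and an orthogonality property of subgradients of minimal norm. The later version of Bungert \emph{et al.} \cite[Theorem 4.5]{Bungert} rests on Brezis's theory of gradient flows. It ends by averaging subgradients over time, which is the continuous analogue of our sum $\lambda s+\delta t$.

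Yu \cite[Theorem 1]{Yu} showed that the proximal maps of closed convex functions satisfy $P_{f+g}=P_f\circ P_g$ if $\partial g(x)\subseteq\partial g(P_f(x))$ for all $x$. The last step of our proof is his argument, written out for $f=\delta\|\cdot\|_1$ and $g=\lambda\|\cdot\|_1$ in the metric $A^TA$. The inclusion that he assumes is supplied here by (\ref{key}).

\subsection{Connection with Efron et al.'s positive cone condition}
The positive cone condition is equivalent to strict diagonal dominance of $H$ \cite{Duan,Duan12}, so it is covered by Theorem~\ref{main}. Its non-strict form appears in Hastie \emph{et al.} \cite{Hastie} as a criterion for the monotonicity of every entry. Reversing the construction of Sec.~\ref{sec2} shows that DD cannot be weakened, even if one asks only for monotone cardinality for all observations.

\begin{theorem}\label{converse}
Let $A$ have rank $n$, and suppose that $H=(A^TA)^{-1}$ is not DD. Then there are $y$ and $\delta>0$ such that $u^*(1)$ has $n-1$ nonzero entries and $u^*(1+\delta)$ has $n$.
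\end{theorem}

\begin{proof}
Let row $i$ violate the DD inequality. Choose $t\in\{-1,1\}^n$ with $t_i=1$ and $h_{ij}t_j=-|h_{ij}|$ for $j\neq i$, so that $(Ht)_i<0$. Put
\[
u=t-e_i,\qquad y=A(u+Ht),\qquad v=u-\delta Ht.
\]
For small $\delta>0$ we have $\sign v_j=t_j$ for all $j$, so $t\in S(u)\cap S(v)$. Also $A^T(y-Au)=t$ and $A^T(y-Av)=(1+\delta)t$. By Lemma~\ref{kkt}, $u=u^*(1)$ and $v=u^*(1+\delta)$.
\end{proof}

\section{Sufficient condition for total variation denoising}\label{sec4}
For $y\in\R^n$ and $D\in\R^{m\times n}$, consider
\begin{equation}\label{tv}
x^*(\lambda)=\argmin_x\Big\{\frac12\|y-x\|^2+\lambda\|Dx\|_1\Big\}.
\end{equation}
Total variation denoising is the case $(Dx)_i=x_i-x_{i+1}$. There $DD^T$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it, so it is DD.

The objective in (\ref{tv}) is strictly convex and coercive. By the sum and chain rules for subdifferentials \cite[Theorems 23.8 and 23.9]{Rock}, its unique optimizer is the vector $x$ satisfying
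\begin{equation}\label{tvkkt}
y-x\in\lambda D^TS(Dx).
\end{equation}
Duan \emph{et al.} reduce (\ref{tv}) to (\ref{lasso}) when $D$ has full row rank. The argument of Sec.~\ref{sec2} applies directly to $D$ of any rank.

\begin{theorem}\label{tvthm}
Suppose that $DD^T$ is DD. For every $y$ and all $0\leqslant\lambda<\mu$, each entry of $Dx^*(\mu)$ lies between $0$ and the corresponding entry of $Dx^*(\lambda)$. In particular $\I(Dx^*(\mu))\subseteq\I(Dx^*(\lambda))$.
\end{theorem}

\begin{proof}
Put $x=x^*(\lambda)$ and $\delta=\mu-\lambda$. Let $z$ be the optimizer of (\ref{tv}) with observation $x$ and hyperparameter $\delta$. By (\ref{tvkkt}),
\[
y-x=\lambda D^Ts,\qquad x-z=\delta D^Tt
\]
for some $s\in S(Dx)$ and $t\in S(Dz)$. Then $Dx=Dz+\delta DD^Tt$, so (\ref{key}) holds with $u=Dx$, $v=Dz$ and $H=DD^T$. Hence each $(Dz)_i$ lies between $0$ and $(Dx)_i$, and $s\in S(Dz)$. Adding the two equations gives $y-z\in\mu D^TS(Dz)$, so $z=x^*(\mu)$.
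\end{proof}

\begin{remark}
The corresponding statement in \cite{Duan} is written with $\I(x^*(\lambda))$. It must be read as $\I(Dx^*(\lambda))$, which is what the reduction there proves. For example, $D=(1,-1)$ and $y=(3,-1)^T$ give $x^*(1)=(2,0)^T$ and $x^*(2)=(1,1)^T$.
\end{remark}

\section{Conclusion}\label{sec5}
When the inverse Gram matrix is diagonally dominant, raising the hyperparameter amounts to solving the problem again on the fitted signal, and doing so can only move entries toward zero. Both facts follow from inequality (\ref{key}). This proves Duan \emph{et al.}'s theorem without regularity of the path, Schur complements, iterations or flows, and the same lines cover total variation denoising.

\appendix[Proof of Lemma \ref{kkt}]
Since $A$ has rank $n$, the function $E(\cdot,\lambda)$ is continuous, coercive and strictly convex, so it has exactly one minimizer. For any $u$ and $d$, with $p=A^T(y-Au)$,
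\[
E(u+d,\lambda)-E(u,\lambda)=\frac12\|Ad\|^2+\sum_i\big(\lambda|u_i+d_i|-\lambda|u_i|-p_id_i\big).
\]
If $p=\lambda s$ with $s\in S(u)$, the $i$-th summand equals $\lambda\big(|u_i+d_i|-s_i(u_i+d_i)\big)\geqslant0$, so $u$ is the minimizer. Conversely, let $u$ be the minimizer. Take $d=\pm\varepsilon e_i$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $p_i=\lambda\sign u_i$ if $u_i\neq0$, and $|p_i|\leqslant\lambda$ if $u_i=0$. Hence $p\in\lambda S(u)$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Tib96} R. Tibshirani, ``Regression shrinkage and selection via the lasso,'' \emph{J. Roy. Statist. Soc. B}, vol. 58, pp. 267--288, 1996.

\bibitem{Osborne} M. R. Osborne, B. Presnell and B. A. Turlach, ``A new approach to variable selection in least squares problems,'' \emph{IMA J. Numer. Anal.}, vol. 20, pp. 389--403, 2000.

\bibitem{Efron} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, ``Least angle regression,'' \emph{Ann. Statist.}, vol. 32, pp. 407--499, 2004.

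\bibitem{Donoho} D. L. Donoho and Y. Tsaig, ``Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, pp. 4789--4812, 2008.

\bibitem{Duan} J. Duan, C. Soussen, D. Brie, J. Idier and Y.-P. Wang, ``A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell$-1 norm penalized least-square problem,'' arXiv:1104.3792, 2011.

\bibitem{TT} R. J. Tibshirani and J. Taylor, ``The solution path of the generalized lasso,'' \emph{Ann. Statist.}, vol. 39, pp. 1335--1371, 2011, with supplement.

\bibitem{Burger} M. Burger, G. Gilboa, M. Moeller, L. Eckardt and D. Cremers, ``Spectral decompositions using one-homogeneous functionals,'' \emph{SIAM J. Imaging Sci.}, vol. 9, 2016; arXiv:1601.02912.

\bibitem{Yu} Y.-L. Yu, ``On decomposing the proximal map,'' in \emph{Advances in Neural Information Processing Systems 26}, 2013.

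\bibitem{Friedman} J. Friedman, T. Hastie, H. H\"ofling and R. Tibshirani, ``Pathwise coordinate optimization,'' \emph{Ann. Appl. Statist.}, vol. 1, pp. 302--332, 2007.

\bibitem{Carlson} D. Carlson and T. L. Markham, ``Schur complements of diagonally dominant matrices,'' \emph{Czechoslovak Math. J.}, vol. 29, pp. 246--251, 1979.

\bibitem{Steidl} G. Steidl, J. Weickert, T. Brox, P. Mr\'azek and M. Welk, ``On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs,'' \emph{SIAM J. Numer. Anal.}, vol. 42, pp. 686--713, 2004.

\bibitem{Bungert} L. Bungert, M. Burger, A. Chambolle and M. Novaga, ``Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals,'' arXiv:1901.06979.

\bibitem{Duan12} J. Duan, C. Soussen, D. Brie, J. Idier and Y.-P. Wang, ``On LARS/homotopy equivalence conditions for over-determined LASSO,'' \emph{IEEE Signal Process. Lett.}, vol. 19, 2012.

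\bibitem{Hastie} T. Hastie, J. Taylor, R. Tibshirani and G. Walther, ``Forward stagewise regression and the monotone lasso,'' \emph{Electron. J. Statist.}, vol. 1, pp. 1--29, 2007.

\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}
\end{document}
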